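# Finite-Sample Exactness of the Gromov-Monge Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gromov-Monge gap (GMG) vanishes when a map moves a reference distribution with the least possible distortion. In practice it is evaluated on a batch. We ask whether an optimal map still has zero gap on its own samples. In linear optimal transport this always holds. For the GMG with squared distances, it holds almost surely only for similarities. For other smooth, nondegenerate optimal maps, we determine how often it fails, in every dimension $d\ge2$. There is a critical dimension $d_\star$, equal to $2$ or $4$ according to how the map treats the symmetries of the reference. Up to $d_\star$, a positive fraction of batches have a positive gap, whatever the batch size $n$. Above $d_\star$, the gap is exactly zero with probability tending to one. For $d>\frac32d_\star$, the failure probability is $\exp(-(c+o(1))\,n^{1/3}\log^{2/3}n)$, where $c$ is given by an isoperimetric problem. Failure is then caused by a cycle of order $(n/\log n)^{1/3}$ sample points.

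## 1 Introduction

A map between two prescribed distributions can rarely preserve their geometry exactly. Penalizing its distortion therefore penalizes even the best map. Uscidda et al. [1] remove this bias by subtracting the smallest achievable distortion, which is a Gromov-Wasserstein (GW) cost [4]. The resulting Gromov-Monge gap, introduced concurrently in [3], is modelled on the Monge gap [2].

Both gaps are computed on batches. For the Monge gap, sampling never penalizes an optimal map, because cyclical monotonicity passes to subsets. Proposition 3.2 of [1] asserts the same for the GMG, but that statement is false (§2.2). This leaves a question: *how likely is a Gromov-Monge map to be the optimal matching between $n$ random points and their images?* Existing sample complexity bounds for GW control values at polynomial rates, so they cannot tell whether a gap is exactly zero.

In this work, we answer this question for smooth nondegenerate maps, for arbitrary smooth costs and any target dimension.

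**Contributions.**

- (i) We identify the obstruction to exactness, a circulation along loops. For squared distances it vanishes only for similarities (Prop. 3.2).
- (ii) We prove a stability estimate for the GW objective under a change of reference, which allows continuous symmetry groups (Prop. 3.5).
- (iii) We find the critical dimension, the order of the expected gap up to it, and the decay of the failure probability above it. In high dimension we obtain the exact constant in the exponent (Thm. 3.6). This is the main result.
- (iv) We verify the hypotheses for squared distances and inner products, and compute the constant in closed form for linear maps (§4).

## 2 Background: On Gaps, Restrictions and Planted Matchings

### 2.1 The Gromov-Monge Gap

**Setting.** Let $\mathcal X\subset\mathbb R^d$, $d\ge2$, be compact and convex with nonempty interior. The reference $r$ is centered and has a smooth positive density $\rho$ on $\mathcal X$. Given costs $c_{\mathcal X},c_{\mathcal Y}$ and a continuous map $T:\mathcal X\to\mathbb R^{d'}$, set
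$$k(x,z)=c_{\mathcal X}(x,z),\qquad \ell(x,z)=c_{\mathcal Y}(T(x),T(z)).$$
We assume that $k$ and $\ell$ are symmetric and smooth near $\mathcal X^2$. We write $r_n$ for the empirical measure of independent samples $x_1,\dots,x_n\sim r$. Constants $c,C>0$ may change from line to line and never depend on $n$.

**The gap as a maximal gain.** For $s\in\mathcal P(\mathcal X)$, the gap is
$$\mathrm{GMG}_s(T)=\tfrac12\iint(k-\ell)^2\,ds\,ds-\mathrm{GW}(s,T\sharp s),$$
where $\mathrm{GW}$ minimizes $\frac12\iint(c_{\mathcal X}-c_{\mathcal Y})^2\,d\pi\,d\pi$ over couplings $\pi\in\Pi(s,T\sharp s)$. By gluing, every such coupling is the law of $(x,T(x'))$ under some $\gamma\in\Pi(s,s)$. Expanding the square gives
$$\mathrm{GMG}_s(T)=\max_{\gamma\in\Pi(s,s)}G(\gamma),\qquad G(\gamma):=\iint k(x,z)\big[\ell(x',z')-\ell(x,z)\big]\,d\gamma(x,x')\,d\gamma(z,z').$$
We use the same formula for $G$ when the two marginals of $\gamma$ differ. We call $T$ a Gromov-Monge map if $\mathrm{GMG}_r(T)=0$, and we study
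$$p_n:=\mathbb P\big(\mathrm{GMG}_{r_n}(T)>0\big).$$

### 2.2 Optimality under Restriction

**A counterexample.** Proposition 3.2 of [1], restated in [5], says that a zero gap passes to every measure with smaller support. Take squared distances on a line, and send the four equally weighted points $0,1,3,R$ to $0,2,3,R$. By concavity, some permutation is optimal [1, 6]. For large $R$ it must fix $R$. Its gain is then $\frac12R^2\sum_{i\le3}x_i\,(T(x_{\sigma(i)})-T(x_i))+O(R)$, so the identity is optimal. This is the outlier effect described in [7]. On the first three points alone, $x\mapsto3-x$ has zero distortion, so the gap is positive.

**Where the argument breaks.** The proof in [1] linearizes the GW problem at $r$ and keeps the resulting cost when passing to $s$. That cost depends on the reference, and its fluctuation drives the results below.

### 2.3 Related Finite-Sample Results

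**Sample complexity.** For squared distances and independent samples from two marginals, Zhang et al. [8] bound the error of the empirical GW cost by $n^{-2/\max(d,4)}$, with a logarithm when $d=4$. Here $d$ is the smaller dimension. Kato and Wang [9] extend this rate to unbounded supports and show that it is minimax up to logarithms. Limit laws in discrete and semi-discrete cases appear in [10]. The two samples in the GMG are paired, which turns out to allow decay faster than any power of $n$.

**Planted matchings.** Exact recovery has been studied for point clouds perturbed by independent noise, with or without an unknown isometry [11, 12]. Our model has no added noise and a fixed non-isometric deformation. We borrow the use of augmenting cycles from [11], and a path count familiar from Euclidean first-passage percolation [14]. The idea that a small rotation is detected only by long cycles goes back to Asplund [13].

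## 3 Exactness of the Gromov-Monge Gap on Samples

We describe the obstruction in §3.1, introduce nondegenerate maps in §3.2, and state the main theorem in §3.3. Proofs are in Appendix B.

### 3.1 An Obstruction along Loops

**Definition 3.1 (Circulation).** For a closed, piecewise $C^1$ curve $\Gamma$ in $\mathcal X$, set
$$V_\Gamma(z):=2\oint_\Gamma k(x,z)\,\nabla_x\ell(x,z)\cdot dx .$$

**Proposition 3.2.** *Let both costs be squared distances and let $T$ be smooth. The following are equivalent:*

- *(a) $T$ is a similarity, that is, $\ell=\lambda k$ for some $\lambda\ge0$;*
- *(b) $\mathrm{GMG}_s(T)=0$ for every $s\in\mathcal P(\mathcal X)$;*
- *(c) $p_n=0$ for some $n\ge3$;*
- *(d) $V_\Gamma=0$ on $\mathcal X$ for every $\Gamma$.*

When $d'=d$, the geometric step is essentially the known rigidity of maps that preserve distance comparisons [15, 16].

### 3.2 Nondegenerate Maps and their Stability

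Latent priors are often rotation invariant, so we allow symmetries. Let $H$ be the compact group of orthogonal maps $h$ such that $h\sharp r=r$ and $k(hx,hz)=k(x,z)$. For a measure $\gamma$ on $\mathcal X^2$, write
$$e(\gamma)=\int|x'-x|^2\,d\gamma,\qquad e_H(\gamma)=\min_{h\in H}\int|x'-hx|^2\,d\gamma .$$

**Definition 3.3 (Nondegeneracy).** $T$ is a *nondegenerate* Gromov-Monge map if, for some $\kappa>0$, one has $G(\gamma)\le-\kappa\,e_H(\gamma)$ for all $\gamma\in\Pi(r,r)$.

This is quadratic growth modulo symmetries. It plays the role of the smooth, strongly convex Brenier potential assumed in statistical optimal transport [17]. It has two consequences (Lemma B.1). First,
$$g_x(u):=\int(\nabla_xk(x,z)\cdot u)\,(\nabla_x\ell(x,z)\cdot u)\,dr(z)$$
is a Riemannian metric, whose length functional we denote by $L_g$. Second, there is a smooth potential $\psi$ with $\nabla\psi(x)=2\int\ell(x,z)\nabla_xk(x,z)\,dr(z)$.

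**Definition 3.4 (Isoperimetric constant and critical dimension).**
$$\sigma_\star:=\sup_\Gamma\frac{\|V_\Gamma\|_{L_2(r)}}{L_g(\Gamma)^2}<\infty,\qquad d_\star:=\begin{cases}2&\text{if }\psi\circ h=\psi\text{ for all }h\in H,\\4&\text{otherwise.}\end{cases}$$

In particular, $d_\star=2$ when $r$ has no symmetry. Below, $\|s-r\|$ denotes the Sobolev norm of order $-(d+2)$ on $\mathbb R^d$.

**Proposition 3.5.** *Let $T$ be nondegenerate. For all $s\in\mathcal P(\mathcal X)$, $\gamma\in\Pi(s,s)$ and $h\in H$,*
$$G(\gamma)\le C\|s-r\|^{4/d_\star}-\tfrac\kappa4\,e_H(\gamma),\tag{1}$$
$$\mathrm{GMG}_s(T)\ge\int(\psi\circ h-\psi)\,ds-C\,W_2^2(s,r).\tag{2}$$

### 3.3 The Probability of a Positive Gap

**Theorem 3.6.** *Let $T$ be a nondegenerate Gromov-Monge map with $\sigma_\star>0$. For squared distances and smooth $T$, the last condition means that $T$ is not a similarity. As $n\to\infty$:*

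- ***Low dimension.** If $d\le d_\star$, then $\liminf p_n>0$ and $\mathbb E\,\mathrm{GMG}_{r_n}(T)\asymp n^{-2/d_\star}$. If $d=d_\star$, then also $\limsup p_n<1$.*
- ***Intermediate dimension.** If $d_\star<d\le\frac32d_\star$, then $-\log p_n\asymp n^{1-d_\star/d}$.*
- ***High dimension.** If $d>\frac32d_\star$, then*
$$-\log p_n\sim I_n:=\left(\frac{3(d-3)^2}{8\sigma_\star^2}\;n\log^2n\right)^{1/3}.$$
*Moreover, fix $\eta>0$ and condition on a positive gap. With probability tending to one, every $\gamma\in\Pi(r_n,r_n)$ with $G(\gamma)>0$ has in its support a directed cycle whose number of vertices lies between $(1-\eta)m_n$ and $(1+\eta)m_n$, where*
$$m_n:=\left(\frac{3n}{(d-3)\,\sigma_\star^2\log n}\right)^{1/3}.$$

*In the last two regimes, $-\log\mathbb E\,\mathrm{GMG}_{r_n}(T)$ obeys the same estimates as $-\log p_n$. The upper bounds on $p_n$ also bound the probability that $(\mathrm{Id},T)\sharp r_n$ is not the unique optimal coupling.*

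The order of $-\log p_n$ is therefore as follows.

| | $d=2$ | $d=3$ | $d=4$ | $d=5$ | $d=6$ | $d\ge7$ |
|---|---|---|---|---|---|---|
| $d_\star=2$ | $1$ | $n^{1/3}$ | $I_n$ | $I_n$ | $I_n$ | $I_n$ |
| $d_\star=4$ | $O(1)$ | $O(1)$ | $1$ | $n^{1/5}$ | $n^{1/3}$ | $I_n$ |

Three informal remarks explain the statement.

- **The constant balances two rare events.** Shifting $m$ evenly spaced points around a loop $\Gamma$ is profitable when $\int V_\Gamma\,dr_n$ exceeds about $L_g(\Gamma)^2/m$. Such a fluctuation is rare if $m$ is small. Such a chain of points is rare if $m$ is large. For $d\geq4$, the two exponents add up to
$$I_n(m):=\frac{n}{2\sigma_\star^2m^2}+\frac{d-3}{3}\,m\log n,\qquad I_n(tm_n)=\frac{2t+t^{-2}}3\,I_n\ge I_n.\tag{3}$$
- **Symmetry gives a second way to fail.** If $\psi$ is not invariant, applying a symmetry to the batch can gain $n^{-1/2}$. Rematching the moved points costs $n^{-2/d}$. These balance at $d=4$.
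- **Dimension helps.** Sample points are farther apart in high dimension, so every rearrangement costs more. The sparsity that makes GW hard to estimate from independent samples makes the GMG exact on paired ones.

## 4 Illustrative Examples

**Which maps are nondegenerate?** The following criterion covers the two cost functions analyzed in [1, §3.3].

**Proposition 4.1.**

- *(a) Let both costs be squared distances, or both be inner products. Let $T$ be smooth and sufficiently $C^1$-close to a linear isometric embedding. If $\int\ell(x,z)\nabla_xk(x,z)\,dr(z)$ is a gradient, then $T$ is nondegenerate. This applies to every smooth Gromov-Monge map in that neighborhood.*
- *(b) For inner products, if the covariance of $r$ is a multiple of the identity, then every injective linear map is nondegenerate.*
- *(c) For squared distances and $r$ uniform on the unit ball, both values of $d_\star$ occur among nondegenerate maps with $\sigma_\star>0$, in every dimension $d\ge2$.*

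**Can the constant be computed?** Take inner products and $r$ uniform on the unit ball. Let $T=\mathrm{diag}(a_1,\dots,a_d)$ with $a_1\ge\dots\ge a_d>0$ and $K=a_1/a_d>1$. Put $\mu_2=\int z_1^2\,dr=\frac1{d+2}$ and $\mu_4=\int z_1^2z_2^2\,dr=\frac1{(d+2)(d+4)}$. Then $g(u)=\mu_2|Tu|^2$ and $\psi(x)=\mu_2|Tx|^2$, so $d_\star=4$.

In the $g$-orthonormal coordinates $y=\sqrt{\mu_2}\,Tx$, let $A_{ij}=\oint_\Gamma y_i\,dy_j$. Then
$$V_\Gamma(z)=\frac2{\mu_2}\sum_{i<j}\Big(\frac{a_j}{a_i}-\frac{a_i}{a_j}\Big)A_{ij}\,z_iz_j .$$
The monomials $z_iz_j$ are orthogonal in $L_2(r)$, with squared norm $\mu_4$. The classical isoperimetric inequality for closed curves gives $(\sum_{i<j}A_{ij}^2)^{1/2}\le L_g(\Gamma)^2/4\pi$, with equality for circles. A circle in the $(y_1,y_d)$-plane is therefore extremal, and
$$\sigma_\star=\frac{K-K^{-1}}{2\pi}\sqrt{\frac{d+2}{d+4}} .$$
For $d\ge7$, Theorem 3.6 gives
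$$-\log p_n\sim\left(\frac{3\pi^2(d-3)^2(d+4)}{2(d+2)(K-K^{-1})^2}\;n\log^2n\right)^{1/3}.$$

## 5 Conclusion

Gromov-Monge optimality does not pass to arbitrary subsets. For nondegenerate maps, it passes to large random subsets with probability tending to one exactly when $d>d_\star$, apart from maps without circulation. This gives a probabilistic replacement for the restriction property stated in [1].

The results concern a fixed map, a compactly supported reference and the unregularized gap. They are asymptotic and give no numerical guarantee at a given batch size. The constants in the low and intermediate regimes remain undetermined.

## References

[1] T. Uscidda, L. Eyring, K. Roth, F. Theis, Z. Akata, M. Cuturi. Disentangled representation learning with the Gromov-Monge gap. ICLR, 2025. arXiv:2407.07829.

[2] T. Uscidda, M. Cuturi. The Monge gap: a regularizer to learn all transport maps. ICML, 2023.

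[3] A. Sotiropoulou, D. Alvarez-Melis. Strongly isomorphic neural optimal transport across incomparable spaces. arXiv:2407.14957.

[4] F. Mémoli. Gromov-Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.*, 2011.

[5] *Advances in Neural Optimal Transport*, Appendix D.3.4. arXiv:2612.12713.

[6] T. Vayer. On sparsity, extremal structure, and monotonicity properties of Wasserstein and Gromov-Wasserstein optimal transport plans. arXiv:2602.16265.

[7] T. Dumont, T. Lacombe, F.-X. Vialard. On the existence of Monge maps for the Gromov-Wasserstein problem. arXiv:2210.11945.

[8] Z. Zhang, Z. Goldfeld, Y. Mroueh, B. Sriperumbudur. Gromov-Wasserstein distances: entropic regularization, duality and sample complexity. *Ann. Statist.*, 2024.

[9] K. Kato, B. Wang. Convergence of empirical Gromov-Wasserstein distance. arXiv:2508.03985.

[10] G. Rioux, Z. Goldfeld, K. Kato. Limit laws for Gromov-Wasserstein alignment with applications to testing graph isomorphisms. arXiv:2410.18006.

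[11] D. Kunisky, J. Niles-Weed. Strong recovery of geometric planted matchings. arXiv:2107.05567.

[12] H. Wang, Y. Wu, J. Xu, I. Yolou. Random graph matching in geometric models: the case of complete graphs. arXiv:2202.10662.

[13] E. Asplund. A monotone convergence theorem for sequences of nonlinear mappings. *Proc. Sympos. Pure Math.* 18, 1970.

[14] C. D. Howard, C. M. Newman. Euclidean models of first-passage percolation. *Probab. Theory Related Fields*, 1997.

[15] M. Kleindessner, U. von Luxburg. Uniqueness of ordinal embedding. COLT, 2014.

[16] E. Arias-Castro. Some theory for ordinal embedding. *Bernoulli*, 2017.

[17] J.-C. Hütter, P. Rigollet. Minimax estimation of smooth optimal transport maps. *Ann. Statist.*, 2021.

[18] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

[19] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 2002.

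[20] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[21] V. Divol. A short proof on the rate of convergence of the empirical measure for the Wasserstein distance. arXiv:2101.08126.

[22] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

# Appendix

Section A states the probabilistic tools we use. Section B contains the proofs.

## A Additional Background

Let $\mathcal H$ be the $L_2$-Sobolev space of order $d+2$ on $\mathbb R^d$. It embeds in the bounded Lipschitz functions. Its dual norm $\|\cdot\|$ is invariant under orthogonal maps, is bounded on $\mathcal P(\mathcal X)$, and satisfies $\|s-r\|\le CW_2(s,r)$. Convergence in this norm implies weak convergence in $\mathcal P(\mathcal X)$. Put $\Delta_n=\|r_n-r\|$.

**(T1) Hilbert space averages.** One has $\mathbb E\Delta_n^2\le C/n$ and $\mathbb P(\Delta_n>t)\le2e^{-cnt^2}$ [18]. Also, $\liminf\mathbb P(\sqrt n\,\Delta_n\le a)>0$ for every $a>0$. This follows from the central limit theorem in Hilbert space, since a centered Gaussian measure charges every ball around $0$.

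**(T2) Bousquet's inequality [19].** Let $Z=\sup_f\int f\,dr_n$, over a separable class of centered functions bounded by $b$ and with variances at most $\sigma^2$. Then
$$\mathbb P(Z\ge\mathbb EZ+t)\le\exp\Big(-\frac{nt^2}{2\sigma^2+4b\,\mathbb EZ+2bt/3}\Big).$$

**(T3) Kolmogorov's lower bound [20, Lemma 8.1].** For each $n$, take $n$ i.i.d. centered variables, bounded uniformly in $n$, with variance tending to $\sigma^2>0$. If $n^{-1/2}\ll t_n\ll1$, their mean exceeds $t_n$ with probability at least $\exp(-(1+o(1))nt_n^2/2\sigma^2)$.

**(T4) Empirical Wasserstein distance.** With $\bar d=\max(d,4)$,
$$\mathbb P\big(W_2^2(r_n,r)>Cn^{-2/\bar d}\big)\le\exp(-cn^{1-2/\bar d}).$$
Indeed, $\mathbb EW_2(r_n,r)\le Cn^{-1/\bar d}$ for densities bounded above and below on the torus [21]. This transfers to the cube by reflection, and then to $\mathcal X$ by a bi-Lipschitz map. Next, $r$ is a bounded perturbation of a Gaussian restricted to a convex set, so it satisfies a log-Sobolev inequality. Since $W_2(r_n,r)$ is an $n^{-1/2}$-Lipschitz function of the sample, it exceeds its mean by $t$ with probability at most $e^{-cnt^2}$ [22, Ch. 5].

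## B Proofs

### B.1 Expansion of the Gain

Extend $k$ and $\ell$ smoothly, with compact support. Write $u=x'-x$, and let $|\Gamma|$ denote Euclidean length. With the one-form $\alpha_z=2k(\cdot,z)\,d\ell(\cdot,z)$, define
$$f_z(x,x'):=2k(x,z)[\ell(x',z)-\ell(x,z)]=\int_{[x,x']}\alpha_z-R_z(x,x'),$$
$$R_z(x,x'):=2\int_0^1[k(x+tu,z)-k(x,z)]\,\nabla_x\ell(x+tu,z)\cdot u\,dt .$$
If $\gamma$ has first marginal $s$, the symmetry of the kernels gives
$$G(\gamma)=\iint f_z(x,x')\,ds(z)\,d\gamma(x,x')+Q(\gamma),\tag{4}$$
where $Q(\gamma):=\iint k(x,z)[\ell(x',z')-\ell(x',z)-\ell(x,z')+\ell(x,z)]\,d\gamma\,d\gamma$. By smoothness and Cauchy-Schwarz,
$$|Q(\gamma)|\le C\Big(\int|u|\,d\gamma\Big)^2\le C\,\gamma(x\ne x')\,e(\gamma).\tag{5}$$
As functions of $z$,
$$\|f_\cdot(x,x')\|_{\mathcal H}\le C|u|,\qquad\|R_\cdot(x,x')\|_{\mathcal H}\le C|u|^2,\qquad\|V_\Gamma\|_{\mathcal H}\le C\min(|\Gamma|,|\Gamma|^2).\tag{6}$$
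For the bound by $|\Gamma|^2$, subtract from $\alpha_z$ its value at one point of $\Gamma$.

Finally, put $D(x,x')=\int R_z(x,x')\,dr(z)$, so that $D(x,x')=g_x(u)+O(|u|^3)$. We write $D(\gamma)=\int D\,d\gamma$. For a closed polygon $\Gamma$, we write $D(\Gamma)$ for the sum of $D$ over its directed edges.

**Lemma B.1.** *Suppose that $G\le-\kappa e_H$ on $\Pi(r,r)$, with $\kappa\ge0$. Then $\int\alpha_z\,dr(z)=d\varphi$ for a smooth $\varphi$, and $D\ge\kappa|u|^2$.*

Consequently $\int V_\Gamma\,dr=0$ and $g_x(u)\ge\kappa|u|^2$. The potential of §3.2 is $\psi=2\int k(\cdot,z)\ell(\cdot,z)\,dr(z)-\varphi$. When $\kappa>0$, (6) shows that $\sigma_\star<\infty$.

*Proof.* Let $\Gamma$ be a closed polygon with vertices $y_i$. Let $\nu_i$ be the normalized restriction of $r$ to a small ball around $y_i$, and let $\lambda=\sum_i\nu_i\otimes\nu_{i+1}$. For small $t>0$,
$$\gamma_t=t\lambda+(\mathrm{Id},\mathrm{Id})\sharp\Big(r-t\sum_i\nu_i\Big)\in\Pi(r,r).$$
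By (4), $G(\gamma_t)=t\iint f_z\,dr\,d\lambda+O(t^2)$. For every $h\in H$,
$$\int|x'-hx|^2d\gamma_t\ge c|h-I|^2+t\,e(\lambda)-Ct|h-I|\ge t\,e(\lambda)-Ct^2 .$$
Let $t\to0$, and then shrink the balls. This yields
$$\int V_\Gamma\,dr\le\sum_i\big(D(y_i,y_{i+1})-\kappa|y_{i+1}-y_i|^2\big).$$
Subdividing the edges sends the right side to $0$. Reversing the orientation then gives $\int V_\Gamma\,dr=0$, so $\int\alpha_z\,dr$ is exact. For the second claim, apply the inequality to the polygon $x\to x'\to x$ and subdivide only the return edge. ∎

### B.2 Proof of Prop. 3.2

(a)⇒(b) follows from Cauchy-Schwarz in the definition of $G$. (b)⇒(c) is immediate.

**(c)⇒(d).** By continuity, exchanging the first two points has nonpositive gain for every configuration in $\mathcal X^n$. At $(x,x',z,\dots,z)$, this gain equals
$$-\frac{2(n-2)}{n^2}\,[k(x',z)-k(x,z)]\,[\ell(x',z)-\ell(x,z)].$$
Letting $x'\to x$ gives $(\nabla_xk\cdot u)(\nabla_x\ell\cdot u)\ge0$ for all $u$. The two gradients are thus linearly dependent. Hence $d\alpha_z=0$, and (d) follows because $\mathcal X$ is convex.

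**(d)⇒(a).** Put $w=x-z$. By (d) and symmetry, $\nabla_x\ell$ and $\nabla_z\ell$ are parallel to $w$. So, for every skew matrix $B$, the vector fields $Bw\cdot\nabla_x$ and $Bw\cdot\nabla_z$ annihilate $\ell$. So does their bracket, $B^2w\cdot(\nabla_x+\nabla_z)$. At a given point we can choose $B$ with $B^2w=-w$, which yields $\nabla_x\ell+\nabla_z\ell=0$.

Let $Y$ be an infinitesimal isometry of $\mathbb R^d$. Since $Y(x)-Y(z)\perp w$, we get $Y(x)\cdot\nabla_x\ell+Y(z)\cdot\nabla_z\ell=0$, that is,
$$\langle T(x)-T(z),\,YT(x)-YT(z)\rangle=0 .$$
We may assume that $T(\mathcal X)$ affinely spans $\mathbb R^{d'}$. A velocity field on such a set that preserves all distances to first order is an infinitesimal isometry. Hence $YT=A_YT+b_Y$ for a unique skew $A_Y$, and $A_{[Y,Y']}=-[A_Y,A_{Y'}]$.

Write $A_i$ for $A_{\partial_i}$, and take $Y=x_i\partial_j-x_j\partial_i$ with $i\ne j$. Then $A_j=-[A_i,A_Y]$ and $[A_i,A_j]=0$, so
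$$\operatorname{tr}A_j^2=-\operatorname{tr}(A_Y[A_j,A_i])=0 .$$
Thus every $A_j$ vanishes, and $T$ is affine. If $M$ is its linear part, $M^\top Mw$ is parallel to $w$ for all $w$. So $M^\top M$ is scalar. ∎

### B.3 Proof of Prop. 3.5

We first extend nondegeneracy to couplings whose marginals are slightly wrong.

**Lemma B.2.** *There is $\eta>0$ with the following property. If $\gamma\in\mathcal P(\mathcal X^2)$ satisfies $e(\gamma)=e_H(\gamma)$, and both its marginals lie within $\eta\sqrt{e(\gamma)}$ of $r$ in $\|\cdot\|$, then $Q(\gamma)-D(\gamma)\le-\frac\kappa2e(\gamma)$.*

*Proof.* Otherwise there are $\gamma_j$ with $\epsilon_j^2:=e(\gamma_j)=e_H(\gamma_j)>0$, with marginals within $o(\epsilon_j)$ of $r$, and with
$$Q(\gamma_j)-D(\gamma_j)>-\tfrac\kappa2\epsilon_j^2.\tag{7}$$
On $\Pi(r,r)$ we have $G=Q-D$, by (4) and Lemma B.1. If $\epsilon_j\not\to0$, a weak subsequential limit contradicts nondegeneracy. So $\epsilon_j\to0$.

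*A limiting velocity.* For continuous vector fields $w$, let $J_j(w)=\epsilon_j^{-1}\int w(x)\cdot u\,d\gamma_j$. These vector measures have mass at most one, and $\limsup|J_j(w)|\le\|w\|_{L_2(r)}$. Along a subsequence they converge weakly to $v\,r$, with $v\in L_2(r)$. For smooth $\phi$,
$$\epsilon_jJ_j(\nabla\phi)=\int(\phi(x')-\phi(x))\,d\gamma_j+O(\epsilon_j^2)=o(\epsilon_j).$$
Hence $\rho v$, extended by zero, is divergence free on $\mathbb R^d$.

Let $\mathcal K$ be the space of fields $x\mapsto Ax$ with $A$ in the Lie algebra of $H$. The minimum defining $e_H(\gamma_j)$ is attained at $h=I$, so $J_j$ vanishes on $\mathcal K$. Thus $v\perp\mathcal K$ in $L_2(r)$.

*Passing to the limit.* Taylor expansion in $Q$ has error $O(\epsilon_j^3)$, and $J_j\otimes J_j$ converges weakly. Therefore
$$\epsilon_j^{-2}Q(\gamma_j)\to q(v):=\iint k(x,z)\,v(x)^\top\nabla_x\nabla_z\ell(x,z)\,v(z)\,dr\,dr .$$
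Let $b_x(u)=g_x(u)-\kappa|u|^2\ge0$, and write $b_x(\cdot,\cdot)$ for its bilinear form. For continuous $w$,
$$D-\kappa|u|^2\ge\mathbf 1_{\{|u|\le\sqrt{\epsilon_j}\}}\Big(2\epsilon_j\,b_x(u,w(x))-\epsilon_j^2\,b_x(w(x))-C\sqrt{\epsilon_j}\,|u|^2\Big).$$
Moreover, $\int_{|u|>\sqrt{\epsilon_j}}|u|\,d\gamma_j\le\epsilon_j^{3/2}$. Integrate, divide by $\epsilon_j^2$, let $j\to\infty$, and then let $w\to v$ in $L_2(r)$. We obtain $\liminf\epsilon_j^{-2}D(\gamma_j)\ge\kappa+\int b(v)\,dr$. With (7), this gives
$$q(v)-\int b(v)\,dr\ge\kappa/2.\tag{8}$$

*The contradiction.* Let $w$ be smooth, compactly supported in the interior of $\mathcal X$, with $\operatorname{div}(\rho w)=0$. Its flow $\Phi_t$ preserves $r$. For $\gamma_t=(\mathrm{Id},\Phi_t)\sharp r$, we have $t^{-2}G(\gamma_t)\to q(w)-\int g(w)\,dr$.

A minimizer $h_t$ in $e_H(\gamma_t)$ satisfies $|h_t-I|=O(t)$, and the limit points of $(h_t-I)/t$ lie in the Lie algebra of $H$. Nondegeneracy therefore gives
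$$q(w)-\int g(w)\,dr\le-\kappa\operatorname{dist}_{L_2(r)}(w,\mathcal K)^2 .$$
Such fields approximate $v$ in $L_2(r)$: replace $\rho v$ by $(\rho v)(\cdot/\theta)$ with $\theta<1$, and mollify. So the inequality holds for $v$. As $v\perp\mathcal K$, it reads $q(v)-\int b(v)\,dr\le0$, contradicting (8). ∎

*Proof of Prop. 3.5.* Let $\Delta=\|s-r\|$ and $s^h=h\sharp s$, so that $\|s^h-r\|=\Delta$. Let $\gamma^h\in\Pi(s^h,s)$ be the law of $(hx,x')$ under $\gamma$. By invariance of $k$,
$$G(\gamma)-G(\gamma^h)=\iint k\ell\,ds^h\,ds^h-\iint k\ell\,ds\,ds=\int(\psi+\varphi)\,d(s^h-s)+O(\Delta^2).$$
By (4), (6) and Lemma B.1,
$$G(\gamma^h)=\int\varphi\,d(s-s^h)+Q(\gamma^h)-D(\gamma^h)+O\big(\Delta\sqrt{e(\gamma^h)}\big).$$
Adding the two identities gives
$$G(\gamma)=\int(\psi\circ h-\psi)\,ds+Q(\gamma^h)-D(\gamma^h)+O\big(\Delta^2+\Delta\sqrt{e(\gamma^h)}\big).\tag{9}$$

For (1), choose $h$ attaining $e_H(\gamma)$, and put $e=e_H(\gamma)=e(\gamma^h)=e_H(\gamma^h)$. If $\Delta\le\eta\sqrt e$, Lemma B.2 applies. Otherwise $e\le\Delta^2/\eta^2$, and we use $|Q-D|\le Ce$. In both cases,
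$$Q(\gamma^h)-D(\gamma^h)\le-\tfrac\kappa2e+C\Delta^2 .$$
The first term of (9) vanishes if $d_\star=2$. It is always $O(\Delta)$, because $\psi\circ h-\psi$ is centered under $r$. Young's inequality now gives (1).

For (2), choose $\gamma$ so that $\gamma^h$ is $W_2$-optimal between $s^h$ and $s$. Then $e(\gamma^h)\le4W_2^2(s,r)$. Conclude with (9) and $\Delta\le CW_2(s,r)$. ∎

### B.4 Proof of Thm. 3.6: Upper Bounds

By (1) and (T1), $\mathbb E\,\mathrm{GMG}_{r_n}(T)\le Cn^{-2/d_\star}$ in every dimension.

The sample points are almost surely distinct. Let $\mathcal F_n$ be the event that some $\gamma\in\Pi(r_n,r_n)$, other than the diagonal coupling, has $G(\gamma)\ge0$. Outside $\mathcal F_n$, the coupling $(\mathrm{Id},T)\sharp r_n$ is the unique optimum. The gap is bounded, so both $p_n$ and the expected gap are at most $C\,\mathbb P(\mathcal F_n)$, with $C=1$ for $p_n$. We bound this probability using two lemmas.

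**Lemma B.3 (Separation).** *For each $\mu\in(0,1)$ there is $a>0$ such that the following holds with probability at least $1-Ce^{-cn}$. Every $\gamma\in\Pi(r_n,r_n)$ with $\gamma(x\ne x')\ge2\mu$ satisfies $e_H(\gamma)\ge\mu a^2n^{-2/d}$.*

*Proof.* Fix $h\in H$. Join $i\ne j$ when $|x_j-hx_i|$ or $|x_i-hx_j|$ is at most $2an^{-1/d}$. Given the earlier points, index $i$ has an earlier neighbor with probability at most $Ca^d$. The number of such indices is thus dominated by a binomial variable with parameters $n$ and $Ca^d$. Reversing the order gives the same bound for later neighbors.

Choose $a$ with $Ca^d\le\mu/4$. Then at most $\mu n$ indices have a neighbor, except with probability $2e^{-cn}$. Take a union bound over a net of $H$ with mesh $cn^{-1/d}$, which has polynomial size. We find that, simultaneously for all $h\in H$, at most $\mu n$ indices $i$ have $|x_j-hx_i|\le an^{-1/d}$ for some $j\ne i$. These indices carry mass at most $\mu$. So $|x'-hx|>an^{-1/d}$ on a set of $\gamma$-mass at least $\mu$. ∎

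Define
$$Z_n:=\sup_\Gamma L_g(\Gamma)^{-2}\int V_\Gamma\,dr_n .$$
The functions $V_\Gamma/L_g(\Gamma)^2$ are centered, are bounded in $\mathcal H$, and have variances at most $\sigma_\star^2$. In particular, $Z_n\le C\Delta_n$.

**Lemma B.4 (Reduction to a cycle).** *Fix $\epsilon\in(0,\frac12]$. There are $a_0>0$ and an event of probability at least $1-Ce^{-cn}$ on which the following holds for large $n$. If $\Delta_n\le a_0n^{-d_\star/(2d)}$, then every nondiagonal $\gamma\in\Pi(r_n,r_n)$ with $G(\gamma)\ge0$ has in its support a directed cycle $\Gamma$, with $m$ distinct vertices, such that*
$$|\Gamma|\le Cm\Delta_n,\qquad Z_n\ge\frac{(1-\epsilon)^2}m,\qquad m\ge\frac c{\Delta_n}.\tag{10}$$

*Proof.* By (5) and Lemma B.1, we can choose $\mu$ so that $\gamma(x\ne x')\le2\mu$ implies $Q(\gamma)\le\frac\epsilon2D(\gamma)$. Work on the event of Lemma B.3. If $\gamma(x\ne x')\ge2\mu$, then (1) gives
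$$G(\gamma)\le\big(Ca_0^{4/d_\star}-\tfrac\kappa4\mu a^2\big)\,n^{-2/d},$$
which is negative for small $a_0$. So $\gamma(x\ne x')<2\mu$.

The off-diagonal part of $\gamma$ has equal inflow and outflow at each point. It is therefore a combination of simple directed cycles $\Gamma$ with weights $w_\Gamma>0$. By (6), $\int R_z\,dr_n=D+O(\Delta_n|u|^2)$. Hence, for large $n$, (4) gives
$$0\le G(\gamma)\le\sum_\Gamma w_\Gamma\Big(\int V_\Gamma\,dr_n-(1-\epsilon)D(\Gamma)\Big).$$
Some cycle thus satisfies $\int V_\Gamma\,dr_n\ge(1-\epsilon)D(\Gamma)$. Put $L=L_g(\Gamma)$. By (6), $D(\Gamma)\le C\Delta_nL$.

The $g$-length of a segment is $\sqrt{D(x,x')}+O(|u|^2)$. Summing over the edges and using Cauchy-Schwarz,
$$L\le\sqrt{mD(\Gamma)}+CD(\Gamma)\le\sqrt{mD(\Gamma)}+C\Delta_nL .$$
So $D(\Gamma)\ge(1-\epsilon)L^2/m$ for large $n$. Comparing with $D(\Gamma)\le C\Delta_nL$ gives the first bound in (10). Comparing with $(1-\epsilon)D(\Gamma)\le Z_nL^2$ gives the second. The third follows from $Z_n\le C\Delta_n$. ∎

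**Counting short cycles.** We have $\sup_x\int e^{-|y-x|/t}\,dr(y)\le Ct^d$. By Markov's inequality, a given $m$-tuple of distinct indices forms a path of length at most $mt$ with probability at most $e^m(Ct^d)^{m-1}$. The sum of these probabilities over all tuples is at most
$$Cn\,(Cnt^d)^{m-1}.\tag{11}$$

**The case $d_\star\le d\le\frac32d_\star$.** Take $\epsilon=\frac12$ and $\tau=a_1n^{-d_\star/(2d)}$, with $a_1\le a_0$. On $\{\Delta_n\le\tau\}$, a cycle satisfying (10) has $m\ge cn^{1/3}$ and length at most $Cm\tau$. Since $n\tau^d\le a_1^d$, a small $a_1$ makes the base in (11), with $t=C\tau$, at most $\frac12$. Hence
$$\mathbb P(\mathcal F_n)\le\mathbb P(\Delta_n>\tau)+Ce^{-cn^{1/3}} .$$
If $d=d_\star$, then $\tau=a_1n^{-1/2}$, and (T1) gives $\limsup\mathbb P(\mathcal F_n)<1$. If $d>d_\star$, (T1) gives $\mathbb P(\mathcal F_n)\le C\exp(-cn^{1-d_\star/d})$, because $1-d_\star/d\le\frac13$.

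**The case $d>\frac32d_\star$.** Take $\tau=n^{-1/3}\log n$. Then $\tau\le a_0n^{-d_\star/(2d)}$ for large $n$. Also, $\mathbb P(\Delta_n>\tau)\le2\exp(-cn^{1/3}\log^2n)$, whose exponent is of larger order than $I_n$.

With $t=C\tau$, the base in (11) is $n^{-(d-3)/3+o(1)}$. Cycles with $m>n^{2/5}$ thus contribute at most $e^{-n^{2/5}}$, which is negligible too.

Now fix $c/\tau\le m\le n^{2/5}$ and an $m$-tuple of indices. Replace these $m$ points by independent copies. This gives a variable $Z_n'$ that has the law of $Z_n$ and is independent of the tuple. It satisfies $|Z_n-Z_n'|\le Cm/n=o(1/m)$. Since $\mathbb EZ_n\le Cn^{-1/2}=o(1/m)$, (T2) gives, uniformly in this range,
$$\mathbb P\Big(Z_n'\ge\frac{(1-\epsilon)^2}m-\frac{Cm}n\Big)\le\exp\Big(-(1-o(1))\frac{(1-\epsilon)^4\,n}{2\sigma_\star^2m^2}\Big).$$
Multiply by (11). The probability that $\Delta_n\le\tau$ and some $m$-cycle satisfies (10) is at most
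$$\exp\big(-(1-o(1))(1-\epsilon)^4I_n(m)\big).\tag{12}$$
Sum over $m$, use (3), and let $\epsilon\to0$. This gives $\mathbb P(\mathcal F_n)\le e^{-(1-o(1))I_n}$.

### B.5 Proof of Thm. 3.6: Lower Bounds and Cycle Length

We give three constructions. Each produces a gap of at least $n^{-2}$. In the intermediate and high regimes, they therefore bound the expected gap as well as $p_n$.

**One loop ($d\ge3$).** Fix $\epsilon\in(0,1)$. Choose a simple closed polygon $\Gamma$ in the interior of $\mathcal X$ with
$$\sigma:=\|V_\Gamma\|_{L_2(r)}\ge(1-\epsilon)\sigma_\star L^2,\qquad L:=L_g(\Gamma).$$
Such a polygon exists: inscribe a polygon in a nearly extremal curve, and move its vertices into general position, using $d\ge3$.

Let $m=\lceil n^{1/3}\rceil$ if $d=3$, and $m=\lceil m_n\rceil$ if $d\ge4$. In both cases $nm^{-d}\le1$ for large $n$. Divide $\Gamma$ into $m$ arcs of equal $g$-length, and center a ball $B_i$ of radius $a/m$ at each division point. For a small fixed $a$ and large $n$, these balls are disjoint and lie in $\mathcal X$. Moreover, every polygon $\Gamma'$ that visits one point of each ball, in order, satisfies
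$$D(\Gamma')\le(1+\epsilon)L^2/m,\qquad\|V_{\Gamma'}-V_\Gamma\|_{\mathcal H}\le C/m .$$
The second bound follows from (6), since $\Gamma'-\Gamma$ is a sum of $m$ loops of length $O(1/m)$.

Let $\mathcal A$ be the event that each ball contains exactly one sample point. Using $nm^{1-d}\le m$,
$$\mathbb P(\mathcal A)=\frac{n!}{(n-m)!}\prod_ir(B_i)\,\Big(1-\sum_ir(B_i)\Big)^{n-m}\ge(cnm^{-d})^m .$$
On $\mathcal A$, shift these $m$ points cyclically and fix the others. By (4)–(6), the resulting coupling satisfies
$$nG(\gamma)\ge\int V_\Gamma\,dr_n-\frac{(1+\epsilon)L^2}m-\frac{C\Delta_n}m-\frac Cn .$$
The gap is therefore at least $\epsilon L^2/(nm)$ whenever $\int V_\Gamma\,dr_n\ge(1+3\epsilon)L^2/m$ and $\Delta_n$ is below a small constant. The last condition fails with probability at most $2e^{-cn}$.

Condition on $\mathcal A$ and on the points in the balls. These points contribute $O(m/n)=o(1/m)$ to $\int V_\Gamma\,dr_n$. The other points are i.i.d., with law $r$ conditioned to avoid the balls. Under that law, $V_\Gamma$ has mean $O(m^{1-d})=o(1/m)$ and variance $\sigma^2+o(1)$. By (T3), the gap exceeds $n^{-2}$ with probability at least
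$$(cnm^{-d})^m\exp\Big(-(1+o(1))\frac{(1+3\epsilon)^2}{(1-\epsilon)^2}\,\frac n{2\sigma_\star^2m^2}\Big)-2e^{-cn}.$$
For $d=3$, this is at least $e^{-Cn^{1/3}}$, which settles the intermediate regime when $d_\star=2$. For $d\ge4$, letting $\epsilon\to0$ gives $e^{-(1+o(1))I_n}$, which settles the high regime.

**A symmetry ($d_\star=4$).** Choose $h\in H$ with $F=\psi\circ h-\psi\not\equiv0$. Then $F$ is centered, with positive variance. For every fixed $C_1$,
$$\mathbb P\Big(\int F\,dr_n\ge C_1n^{-2/\bar d}\Big)\ge c\exp(-Cn^{1-4/\bar d}).$$
This follows from the central limit theorem if $d\le4$, and from (T3) otherwise. The exceptional probability in (T4) is of smaller order. Taking $C_1$ large, (2) gives
$$\mathbb P\big(\mathrm{GMG}_{r_n}(T)\ge n^{-2/\bar d}\big)\ge c\exp(-Cn^{1-4/\bar d}).$$
This settles the low and intermediate regimes when $d_\star=4$.

**Many loops ($d=2$).** Since $\sigma_\star>0$, the form $d\alpha_z$ is not identically zero for some $z\in\mathcal X$. So some small circle in the interior of $\mathcal X$ has nonzero circulation. Let $\Gamma_t$ be the concentric circle of radius $t$. Choose a short interval of radii over which the average $V$ of the functions $V_{\Gamma_t}$ is nonzero. Then $V$ is centered, with positive variance.

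Split the corresponding annulus into $m=\lfloor\sqrt n\rfloor$ annuli of equal width, with inner radii $t_j$. Consider only the first $N=\lfloor n/2\rfloor$ sample points. Send each of them that lies in an annulus to the next one counterclockwise in the same annulus, and fix all other points. Let $\vartheta_i\in(0,2\pi]$ be the angle travelled, and put $S=\sum_i(\vartheta_i+1/m)^2$ over the points in the annuli. Since
$$\mathbb P(\vartheta_i>t\mid x_i)\le(1-ct/m)^{N-1}\le e^{-c\sqrt n\,t},$$
we have $\mathbb ES\le C$.

With probability tending to one, every annulus is occupied. The $j$-th polygon then differs from $\Gamma_{t_j}$ by loops of lengths $O(\vartheta_i+1/m)$. By (4)–(6) and a Riemann sum,
$$nG(\gamma)=\sum_j\int V_{\Gamma_{t_j}}\,dr_n+O(S)=\frac mn\sum_{i=1}^nV(x_i)+O(S+1).$$
For a large constant $C_1$, the following event has probability at least $\frac12$: all annuli are occupied, $S\le C_1$, and $|\sum_{i\le N}V(x_i)|\le C_1\sqrt n$. It depends only on the first $N$ points. Independently, for any fixed $C_2$, the central limit theorem gives $\sum_{i>N}V(x_i)\ge C_2\sqrt n$ with probability bounded below. Taking $C_2$ large yields $\mathbb P(\mathrm{GMG}_{r_n}(T)\ge1/n)\ge c$. This settles the low regime when $d_\star=2$.

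**The length of the cycle.** Let $d>\frac32d_\star$. By (3), there is $c_\eta>0$ such that $I_n(m)\ge(1+c_\eta)I_n$ whenever $|m/m_n-1|>\eta$. Choose $\epsilon$ with $(1-\epsilon)^4(1+c_\eta)>1$. We have shown that $p_n=e^{-(1+o(1))I_n}$. So the sum of (12) over these values of $m$ is $o(p_n)$, as are the probabilities of all the exceptional events in B.4. Lemma B.4 gives the conditional statement, and Theorem 3.6 is proved. ∎

### B.6 Proof of Prop. 4.1

**(a) The isometric case.** Let $G_0$ denote the gain when $\ell=k$. For $\gamma\in\Pi(r,r)$, put $\Sigma=\int xx^\top dr$ and $M=\int xx'^\top d\gamma$. Then
$$-G_0(\gamma)=\tfrac12\iint(k(x,z)-k(x',z'))^2\,d\gamma\,d\gamma\ge\tfrac12\iint(\langle x,z\rangle-\langle x',z'\rangle)^2\,d\gamma\,d\gamma=\|\Sigma\|_F^2-\|M\|_F^2 .$$
For squared distances, the inequality holds because $r$ is centered, so that the bilinear term is orthogonal to the remaining ones.

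The next step is a form of the Procrustes bound in [8, Lemma 4.4]. Let $\lambda_i$ and $s_i$ be the decreasing singular values of $\Sigma$ and $M$. If $p_i,q_i$ are the singular vectors of $M$, then $s_i\le\frac12(p_i^\top\Sigma p_i+q_i^\top\Sigma q_i)$. Hence $\sum_{i\le j}s_i\le\sum_{i\le j}\lambda_i$ for all $j$. Abel summation with the decreasing weights $\lambda_i+s_i$ gives
$$\sum_i(\lambda_i^2-s_i^2)\ge\lambda_d\sum_i(\lambda_i-s_i)=\frac{\lambda_d}2\min_{O\in O(d)}\int|x'-Ox|^2\,d\gamma .$$

It remains to replace $O(d)$ by $H$. Let $\mathbf m(r)$ collect the moments of $r$ up to a degree so large that its stabilizer in $O(d)$ is $H$. This degree exists because descending chains of compact Lie groups stabilize. The orbit map then embeds $O(d)/H$, so
$$\operatorname{dist}(O,H)^2\le C\,|\mathbf m(O\sharp r)-\mathbf m(r)|^2\le C\int|x'-Ox|^2\,d\gamma .$$
By the triangle inequality, $G_0\le-\kappa_0e_H$ for some $\kappa_0>0$.

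**(a) Perturbations.** The gradient condition says that $\int\alpha_z\,dr$ is exact. By Lemma B.1 with $\kappa=0$, it holds for every Gromov-Monge map. Under this condition, $G(\gamma)=G(\gamma^h)=Q(\gamma^h)-D(\gamma^h)$ for $\gamma\in\Pi(r,r)$ and $h\in H$.

The functionals $D$ and $Q$ depend linearly on $\nabla_x\ell$ and $\nabla_x\nabla_z\ell$, respectively. Let $\epsilon\le1$ be the $C^1$ distance from $T$ to the isometric embedding, and let $h$ attain $e_H(\gamma)$. Then $|G(\gamma)-G_0(\gamma)|\le C\epsilon\,e_H(\gamma)$, which proves (a) for small $\epsilon$.

**(b)** Let $\Sigma=\mu_2I$ and $T(x)=Ax$. We showed above that $s_1\le\mu_2$. Hence
$$G(\gamma)=-\operatorname{tr}\big(A^\top A\,(\mu_2^2I-M^\top M)\big)\le\lambda_{\min}(A^\top A)\,G_0(\gamma).$$

**(c)** Let $\phi(x)$ be either $|x|^6$ or $\sum_ix_i^4$. For $(\epsilon,\mu)$ near $(0,\mu_2)$, define $T(x)$ near $x$ by
$$|T(x)|^2x+2\mu\,T(x)=|x|^2x+2\mu_2x+\epsilon\nabla\phi(x).$$
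At the base point, the derivative with respect to $T(x)$ is $2(xx^\top+\mu_2I)$, which is invertible. So $T$ is well defined and smooth, and it tends to the identity in $C^1$.

By uniqueness, $T$ commutes with signed permutations. It is thus odd, and $\int zT(z)^\top dr=\mu'I$ for a scalar $\mu'(\epsilon,\mu)$. At the base point, $\mu'=\mu_2$ and $\partial_\mu T=-x/(|x|^2+\mu_2)$, so $\partial_\mu(\mu'-\mu)<0$. For small $\epsilon\ne0$, we can therefore choose $\mu$ with $\mu'=\mu$. Then
$$2\int\ell\,\nabla_xk\,dr=4\Big(|T(x)|^2+\int|T|^2dr\Big)x+8\mu\,T(x)=4\Big(|x|^2+2\mu_2+\int|T|^2dr\Big)x+4\epsilon\nabla\phi(x).$$
This is a gradient, so $T$ is nondegenerate by (a). For a similarity, this field would be radial and polynomial of degree at most three. Hence $T$ is not a similarity, and $\sigma_\star>0$ by Prop. 3.2. Finally, $H=O(d)$, so $d_\star=2$ for the first choice of $\phi$ and $d_\star=4$ for the second. ∎
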